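# The sharp cost of transferring field-of-values bounds to Arnoldi iterates for matrix φ-function actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear combination of the actions of $\varphi_0(A),\dots,\varphi_s(A)$ can be computed by applying the Arnoldi method to the augmented matrix of KIOPS. Liu and Schweitzer [arXiv:2607.17819] bounded the error of the best approximation from the resulting Krylov space, using a field of values that does not depend on the input vectors. We determine how far their bound extends to the Arnoldi iterates themselves, in exact arithmetic, with full orthogonalization and without rescaling of the input. It does not extend as it stands. For the one-dimensional Laplacian of fixed scale and $\beta\to\infty$, we construct input of norm at most $\beta$ for which each of the first $(s-o(1))\log\beta/\log\log\beta$ iterates has error at least $\beta^2$. This count is optimal, including the constant $s$, among all matrices of bounded norm. To guarantee that some iterate reaches a given tolerance, the bound must be multiplied by a further power of the input norm: for matrices of bounded norm, every exponent above $s$ suffices and no exponent below $s$ does. For Hermitian negative semidefinite matrices of norm at most $\beta^{1/(12s)}$, large $\beta$, and relative tolerances between $\beta^{-s}$ and $1$, we also find the worst-case number of steps up to absolute constants.

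**Keywords.** matrix φ-functions, Arnoldi method, field of values, Ritz values, lower bounds

**MSC codes.** 65F60, 15A60, 65L05

## 1 Introduction

An exponential integrator for a stiff system with linear part $A\in\mathbb C^{n\times n}$ spends most of its time computing vectors of the form
$$
y=\sum_{j=0}^s\varphi_j(A)b_j,\qquad \varphi_j(\zeta)=\sum_{i\ge0}\frac{\zeta^i}{(i+j)!}.
$$
We assume that $s\ge1$ and $b_s\neq0$, and write $b=[b_0^*,\dots,b_s^*]^*$. Unmarked norms are 2-norms.

The KIOPS algorithm [6] starts from the identity $y=\Pi \mathrm e^Kc$, where
$$
K=\begin{bmatrix}A&B\\0&J_s(0)\end{bmatrix},\quad B=[b_s,\dots,b_1],\quad c=\begin{bmatrix}b_0\\e_s\end{bmatrix},\quad \Pi=[I_n,\,0],
$$
and $J_s(0)$ is the nilpotent Jordan block. After $m$ steps, the Arnoldi method for $(K,c)$ has produced an orthonormal basis $V_m$ of $\mathcal K_m(K,c)$, the matrix $H_m=V_m^*KV_m$, and the iterate
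$$
y_m=\|c\|\,\Pi V_m\mathrm e^{H_m}e_1 .
$$
Let $E_{m-1}(\Omega)$ be the error of best uniform approximation of $\mathrm e^\zeta$ on $\Omega$ by polynomials of degree less than $m$. The standard estimate [3] bounds $\|y-y_m\|$ by a constant times $\|c\|E_{m-1}(\mathcal F(K))$, where $\mathcal F$ denotes the field of values. It is poor for large input, because $\mathcal F(K)$ grows with $\|B\|$.

Liu and Schweitzer [9] showed that $K$ represents a restriction of the larger matrix
$$
W=\begin{bmatrix}A&[I_n,0,\dots,0]\\0&J_s(0)\otimes I_n\end{bmatrix},
$$
which does not involve $b$. They deduced [9, Thm. 5.3 and Cor. 5.4] that
$$
\inf_{\deg p<m}\|y-\Pi p(K)c\|\le(1+\sqrt2)\,\|b\|\,E_{m-1}(\mathcal F(W)).\tag{1.1}
$$
They offer this as an explanation of the convergence of $y_m$, which it tracks well in most of their experiments. However, (1.1) concerns the best polynomial, whereas $y_m$ comes from one particular polynomial, selected by the Euclidean inner product.

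Our aim is to find out how much of (1.1) survives for $y_m$. As in the experiments of [9], we use full orthogonalization, no substepping and no rescaling of $b$. Arithmetic is exact. For $0<\varepsilon\le1$, define
$$
m_\varepsilon=\min\{m\ge1:\|y-y_m\|\le\varepsilon\|b\|\},\qquad
\nu_\varepsilon=\#\{m\ge1:\|y-y_m\|>\varepsilon\|b\|\},
$$
so that $m_\varepsilon\le\nu_\varepsilon+1$. Short examples will show that a single iterate can violate (1.1) by a factor exponential in $\|b\|$. The main question is therefore whether *some* early iterate is accurate, that is, for which exponents $\gamma\ge0$ one has
$$
C(1+\|b\|)^\gamma E_{m-1}(\mathcal F(W))\le\varepsilon\quad\Longrightarrow\quad m_\varepsilon\le m .\tag{1.2}
$$
Here $C$ may depend on $s$, $\gamma$ and a bound $\alpha\ge1$ for $\|A\|$. Inequality (1.1) suggests $\gamma=0$.

We prove that (1.2) is true for every $\gamma>s$ and false for every $\gamma<s$. Moreover, for fixed $s$, $\alpha$ and $\varepsilon$, the worst-case values of both $m_\varepsilon$ and $\nu_\varepsilon$ over $\|A\|\le\alpha$ and $\|b\|\le\beta$ are
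$$
(s+o(1))\frac{\log\beta}{\log\log\beta},\qquad\beta\to\infty .\tag{1.3}
$$
The best polynomial, in contrast, needs only bounded degree. The lower bound holds for the one-dimensional Laplacian, and the upper bound for arbitrary matrices.

Several earlier results are related. Duintjer Tebbens and Meurant [5] showed that the Ritz values of the Arnoldi method can be prescribed at every step when the matrix is unrestricted. Here $A$ is a given symmetric matrix, and the issue is how much input norm the misplaced Ritz values require. Chen and Meurant [4] proved a sharp best-iterate bound for the full orthogonalization method, and (1.2) is a statement in the same spirit. Their result treats one linear system, while the exponential requires a step that is good for a whole contour of shifts. Spurious Ritz values and delays caused by a change of inner product are known for randomized Arnoldi methods [7, 12]. Kressner and Oehme [8] avoid the large field of values of another block triangular matrix by modifying the method. Finally, Al-Mohy and Higham [1] rescale the block $B$ in their Taylor series algorithm. Our lower bounds give a reason to do the same in the Arnoldi method, and they do not apply to codes that normalize $B$. We know of no earlier lower bound on $m_\varepsilon$ that grows with $\|b\|$, and of no earlier upper bound that is logarithmic in $\|b\|$.

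Section 2 derives a formula for the Ritz polynomials of $K$. Section 3 treats single iterates, and Section 4 contains the main construction. Upper bounds are proved in Section 5 and matched with the lower bounds in Section 6. Section 7 concludes.

## 2 The Arnoldi method for the augmented matrix

We use two standard facts. The characteristic polynomial of $H_m$ is, up to a scalar, the unique polynomial $\pi$ of degree $m$ with $\pi(K)c\perp\mathcal K_m(K,c)$. Its zeros are the Ritz values. Furthermore,
$$
y_m=\Pi p_m(K)c,
$$
where $p_m$ has degree less than $m$ and interpolates $\mathrm e^\zeta$ at the Ritz values in the Hermite sense [13]. Once the Krylov space is invariant the iterate is exact, and we set $y_m=y$ from then on.

### 2.1 A change of variables

Following Niesen and Wright [11], put $w_0=b_0$ and $w_j=Aw_{j-1}+b_j$ for $1\le j\le s$. Let
$$
Y=[w_0,\dots,w_{s-1}],\qquad w=w_s .
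$$
The map $b\mapsto(Y,w)$ is bijective. If $\|A\|\le\alpha$, the recurrence and its solution give
$$
\|b\|\le(1+\alpha)\|[Y,w]\|_F,\qquad\|[Y,w]\|_F\le(1+\alpha)^s\|b\|.\tag{2.1}
$$
We write
$$
\Lambda=(1+\alpha)^s(1+\|b\|),\tag{2.2}
$$
which is an upper bound for $1+\|Y\|$, $1+\|B\|$ and $\|w\|$.

Let $\ell(\zeta)=[1,\zeta,\dots,\zeta^{s-1}]$. By induction, $K^jc$ has blocks $w_j,e_{s-j}$ for $j<s$, and $K^sc$ has blocks $w,0$. Hence, for $a\in\mathbb C^s$ and any polynomial $q$,
$$
p(\zeta)=\ell(\zeta)a+\zeta^sq(\zeta)\quad\Longrightarrow\quad p(K)c=\begin{bmatrix}Ya+q(A)w\\a^{\rm rev}\end{bmatrix},\tag{2.3}
$$
where $a^{\rm rev}$ is $a$ in reverse order.

Let $v_0,\dots,v_{d-1}$ be all the Arnoldi vectors of $(A,w)$, with $d=0$ if $w=0$. Write $v_j=q_j(A)w$ with $\deg q_j=j$. By (2.3), the Arnoldi method for $(K,c)$ terminates at step $s+d$.

### 2.2 The Ritz polynomials

Define row vectors $g_j$ and, for $0\le k\le d$, matrices $G_k$ of order $s$ by
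$$
g_j=v_j^*Y,\qquad G_k=I+Y^*Y-\sum_{j<k}g_j^*g_j,\qquad\Gamma_k=(\det G_k)^{1/2}.
$$
Then $I\preceq G_k\preceq\Lambda^2I$. The numbers $\Gamma_k$ are nonincreasing and lie in $[1,\Lambda^s]$.

The next lemma is a version of the usual formula for orthogonal polynomials under a finite-rank change of inner product; compare the discrete Sobolev case in [10].

**Lemma 2.1.** *Let $0\le k<d$ and $a_k=-G_k^{-1}g_k^*$. The characteristic polynomial of $H_{s+k}$ is a multiple of*
$$
\pi_k(\zeta)=\ell(\zeta)a_k+\zeta^s\Big(q_k(\zeta)-\sum_{j<k}(g_ja_k)\,q_j(\zeta)\Big).\tag{2.4}
$$
*If a simple closed contour in $|\zeta|\ge2$ encloses the eigenvalues of $K$ and the zeros of $\pi_k$, then*
$$
\|y-y_{s+k}\|\le\frac{1+\|B\|\|a_k\|}{2\pi}\oint\frac{|\mathrm e^\zeta|\,\|(\zeta I-A)^{-1}\|}{|\pi_k(\zeta)|}\,|\mathrm d\zeta|.\tag{2.5}
$$

*Proof.* By (2.3), the blocks of $\pi_k(K)c$ are $u=v_k+(I-\sum_{j<k}v_jv_j^*)Ya_k$ and $a_k^{\rm rev}$. We have $v_j^*u=0$ for $j<k$, and $Y^*u+a_k=g_k^*+G_ka_k=0$. So $\pi_k(K)c$ is orthogonal to $\mathcal K_{s+k}(K,c)$, which proves the first claim. It differs from the unit vector $[v_k^*,0]^*$ by an element of that space, and therefore $\|u\|\le1$.

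Hermite's remainder formula gives
$$
y-y_{s+k}=\frac1{2\pi\mathrm i}\oint\frac{\mathrm e^\zeta}{\pi_k(\zeta)}\,\Pi(\zeta I-K)^{-1}\pi_k(K)c\,\mathrm d\zeta .
$$
The vector in the integrand equals $(\zeta I-A)^{-1}\big(u+B(\zeta I-J_s(0))^{-1}a_k^{\rm rev}\big)$. Since $\|(\zeta I-J_s(0))^{-1}\|\le1$ for $|\zeta|\ge2$, we obtain (2.5). ∎

The coefficients in (2.4) can be large only when the determinants have recently dropped.

**Lemma 2.2.** *Let $0\le k<d$ and $\delta_k=\|g_kG_k^{-1/2}\|$. Then $\delta_k<1$,*
$$
\Gamma_{k+1}^2=(1-\delta_k^2)\Gamma_k^2,\qquad G_{k+1}\succeq(1-\delta_k^2)G_k,\tag{2.6}
$$
*and, for $j<k$,*
$$
|g_ja_k|\le\delta_k\|g_jG_k^{-1/2}\|\le\frac{\Gamma_j}{\Gamma_k},\qquad
\|a_k\|\le\delta_k\|G_k^{-1/2}\|\le\min\Big\{1,\frac{\Lambda^{s-1}}{\Gamma_k}\Big\}.\tag{2.7}
$$

*Proof.* The positive definite matrix $G_k^{-1/2}G_{k+1}G_k^{-1/2}$ has eigenvalues $1-\delta_k^2,1,\dots,1$. This gives $\delta_k<1$ and (2.6). From $G_j\succeq G_k+g_j^*g_j$ we get $\Gamma_j^2\ge\Gamma_k^2(1+\|g_jG_k^{-1/2}\|^2)$. Finally, $\Gamma_k^2\le\lambda_{\min}(G_k)\Lambda^{2s-2}$. Together with the Cauchy–Schwarz inequality, these bounds yield (2.7). ∎

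## 3 Failure of the bound at a single step

### 3.1 Right-hand-side scaling

The metric field of values of [9] is invariant when $b_1,\dots,b_s$ are multiplied by a common factor. The Arnoldi iterates are not, and they typically diverge under this scaling.

**Proposition 3.1.** *Fix $A$, $b$ and $m\ge3$, and let $f_j=\sum_{i=1}^{\min\{j,s\}}A^{j-i}b_i$. Suppose that $f_1,\dots,f_{m-1}$ are linearly independent and that $b_0^*Pf_m\ne0$, where $P$ is the orthogonal projector onto their orthogonal complement. Replace $b_j$ by $\beta b_j$ for $j\ge1$. Then there is $c_0>0$ such that $\|y-y_m\|\ge\exp(c_0\beta^{1/m})$ for all sufficiently large $\beta$.*

*Proof.* As $\beta\to\infty$, we have $K^jc/\beta\to[f_j^*,0]^*$ for $j\ge1$. The characteristic polynomial of $H_m$ is
$$
\zeta^m-\beta t_0-\sum_{j=1}^{m-1}t_j\zeta^j,
$$
where the $t_j$ are the least squares coefficients of $K^mc/\beta$ with respect to $c,Kc/\beta,\dots,K^{m-1}c/\beta$. These $m$ vectors have linearly independent limits. Hence the $t_j$ converge, and
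$$
t_0\to b_0^*Pf_m/(1+\|Pb_0\|^2)\neq0 .
$$
The Ritz values divided by $\beta^{1/m}$ tend to the $m$th roots of this limit. Since $m\ge3$, some Ritz value $\theta=O(\beta^{1/m})$ satisfies $\operatorname{Re}\theta\ge2c_0\beta^{1/m}$ with a fixed $c_0>0$.

The first blocks of the same $m$ vectors tend to $b_0,f_1,\dots,f_{m-1}$, which are independent because $Pb_0\ne0$. So the coefficients of $p_m$ are $O(\|y_m\|)$, and $|\mathrm e^\theta|=|p_m(\theta)|=O(\beta\|y_m\|)$. The claim follows since $\|y\|=O(\beta)$. ∎

If $f_1,\dots,f_m$ are independent, the hypothesis holds for every $b_0$ outside a hyperplane.

### 3.2 A peak at a prescribed step

All remaining examples use the Laplacian
$$
A_\alpha=\frac\alpha4\operatorname{tridiag}(1,-2,1)\in\mathbb R^{n\times n},\qquad\alpha\ge1,
$$
whose spectrum lies in $(-\alpha,0)$. For this matrix, $\|y\|\le\sum_j\|b_j\|/j!\le2\|b\|$.

Let $u_0,\dots,u_{n-1}$ be the coordinate vectors of $\mathbb R^n$. The shifted Chebyshev polynomials
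$$
U_0=1,\qquad U_1(\zeta)=2+4\zeta/\alpha,\qquad U_{j+1}=U_1U_j-U_{j-1}
$$
satisfy $U_j(A_\alpha)u_0=u_j$. Thus, if $w$ is a positive multiple of $u_0$, then $d=n$, $v_j=u_j$ and $q_j=U_j/\|w\|$. The ratios $x_j=U_j/U_{j-1}$ obey $x_{j+1}=U_1-1/x_j$. By induction, for $0\le\mu\le\theta$,
$$
1+\frac{4\theta}\alpha\le x_j(\theta)\le2+\frac{4\theta}\alpha,\qquad x_j(\theta)-x_j(\mu)\ge\frac{4(\theta-\mu)}\alpha .\tag{3.1}
$$

The exponential dependence on the input norm in the bound based on $\mathcal F(K)$ does occur, at any prescribed step $m>s$.

**Proposition 3.2.** *Let $A=A_4$, $1\le k<n$, $\theta\ge1$ and $f=u_k-2(\theta+2)u_{k-1}$. Take $b_{s-1}=f$, $b_s=u_0-Af$, and $b_j=0$ for $j<s-1$. Then*
$$
\|b\|\le6\theta+15,\qquad\|y_{s+k}\|\ge\frac{\varphi_{s-1}(\theta)}{2(\theta+4)^{k+1}} .
$$

*Proof.* Since $\|Au_j\|\le\sqrt6$, we have $\|b\|\le1+\sqrt7(2\theta+5)\le6\theta+15$. Here $Y=[0,\dots,0,f]$, $w=u_0$ and $G_k=\operatorname{diag}(1,\dots,1,2)$, so
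$$
\pi_k(\zeta)=\zeta^{s-1}\Big(\zeta\big(U_k(\zeta)-(\theta+2)U_{k-1}(\zeta)\big)-\tfrac12\Big).
$$
By (3.1), $\pi_k(\theta)<0<\pi_k(\theta+2)$. Let $\theta_*$ be a zero between these points.

By (2.3), $y_{s+k}=af+\sum_{j<k}\eta_ju_j$, where interpolation at $0$ and $\theta_*$ gives
$$
\varphi_{s-1}(\theta_*)=a+\theta_*\sum_{j<k}\eta_jU_j(\theta_*).
$$
The entries of $y_{s+k}$ in positions $0,\dots,k$ are $\eta_0,\dots,\eta_{k-2}$, $\eta_{k-1}-2(\theta+2)a$ and $a$. Using $U_j(\theta_*)\le(\theta+4)^j$, we obtain
$$
\varphi_{s-1}(\theta)\le\big(1+(\theta+2)(2\theta+6)(\theta+4)^{k-1}\big)\|y_{s+k}\|\le2(\theta+4)^{k+1}\|y_{s+k}\|.\qquad∎
$$

For instance, take $s=1$, $k=19$ and $\theta=146$. Then $\|b\|<900$ and $\|y-y_{20}\|>10^{19}$. On the other hand, $\mathcal F(W)$ lies in the disk $|\zeta+2|\le5/2$ by [9, Prop. 5.1]. Taylor expansion about $-2$ shows that the right-hand side of (1.1) is below $2\cdot10^{-8}$ for $m=20$.

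## 4 Failure at consecutive steps

An isolated peak need not delay convergence. We now keep a Ritz value far in the right half-plane at every step of a long initial run. Each of the $s$ columns of $Y$ sustains it for $N$ steps and then hands it over to the next column. The input norm has to pay for only $N$ steps, while the run lasts at least $sN$ steps.

For $\theta\ge2$, put
$$
\rho=\rho(\theta)=\exp\big(2\operatorname{arsinh}\sqrt{\theta/\alpha}\big),\qquad\text{so that}\qquad1+2/\sqrt\alpha\le\rho\le2+4\theta/\alpha .\tag{4.1}
$$
Then $U_j(\theta)=\rho^j(1+\rho^{-2}+\dots+\rho^{-2j})$ and $(1-\rho^{-2})^{-1}\le\frac32\sqrt\alpha$. Consequently,
$$
U_{j+l}(\theta)\le U_j(\theta)U_l(\theta),\qquad
\Big(\sum_{l=0}^NU_l(\theta)^2\Big)^{1/2}\le\frac{\rho^N}{(1-\rho^{-2})^{3/2}}\le2\alpha\rho^N .\tag{4.2}
$$

### 4.1 Choice of the input vectors

Fix integers $N\ge2$ and $n>s(N+1)$. In this section rows and columns are numbered from zero. For $0\le i<s$, let
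$$
I_i=\{iN,\dots,(i+1)N-1\},\qquad\lambda_i=\Big(\sum_{j\in I_i}U_j(\theta)^2\Big)^{1/2},
$$
and set
$$
\chi=2\alpha\rho^N,\qquad\omega=4\alpha\theta\chi,\qquad\sigma=2\theta,\qquad\tau=2\theta^s\lambda_0 .
$$
Let $Z\in\mathbb R^{sN\times s}$ have the entries
$$
Z_{ji}=U_j(\theta)/\lambda_i\qquad(j\in I_i)
$$
and, in each column $i\ge1$, the additional *pair*
$$
Z_{iN-2,\,i}=-\omega\,x_{iN-1}(\theta),\qquad Z_{iN-1,\,i}=\omega .
$$
All other entries are zero. Only adjacent columns overlap, and the pair in column $i$ is orthogonal to column $i-1$. Hence the columns of $Z$ are orthogonal. Since $x_j(\theta)\le5\theta$,
$$
(1+\|Z\|^2)^{1/2}\le6\theta\omega .\tag{4.3}
$$

Next, let $r_0=1$ and $r_i(\zeta)=\zeta^{i-1}(\theta-\zeta)$ for $1\le i<s$. Write $r=[r_0,\dots,r_{s-1}]=\ell R$. The matrix $R$ is bidiagonal with diagonal entries $\pm1$ and superdiagonal entries $\theta$. Thus $\|R\|\le1+\theta$ and $\|R^{-1}\|\le2\theta^{s-1}$, and
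$$
S=(\sigma^2I-R^TR)^{1/2}\succeq\theta I .
$$
We take $A=A_\alpha$ and define $b$ through
$$
Y=\begin{bmatrix}\sigma Z\\S\\0\end{bmatrix}R^{-1},\qquad w=\sigma\tau u_0 .\tag{4.4}
$$
The last nonzero entry of $w_{s-1}$ lies in the rows occupied by $S$. The following entry of $b_s=w-Aw_{s-1}$ is therefore nonzero, so $b_s\ne0$.

Put $Q_j(\zeta)=\sigma\zeta^sq_j(\zeta)=\zeta^sU_j(\zeta)/\tau$. Then (2.3) becomes
$$
p=r\xi+\sum_{j<sN}\eta_jQ_j\quad\Longrightarrow\quad p(K)c=\begin{bmatrix}\sigma(Z\xi+\eta)\\S\xi\\0\\(R\xi)^{\rm rev}\end{bmatrix}.\tag{4.5}
$$

### 4.2 Location of the Ritz values

**Lemma 4.1.** *For the input (4.4) and every $1\le m<s(N+1)$, the matrix $H_m$ has an eigenvalue in $(\theta/2,\theta]$.*

*Proof.* We begin with $m<s+N$. The vector $c$ corresponds to $p=1$ in (4.5). Moreover, $Z_{j0}=2Q_j(\theta)$ for $j<N$, and $r_i(\theta)=0$ for $i\ge1$. As $S^2+R^TR=\sigma^2I$, every $p$ of degree less than $s+N$ satisfies
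$$
c^Tp(K)c=\sigma^2\Big(2\xi_0+\sum_{j<N}Z_{j0}\eta_j\Big)=2\sigma^2p(\theta).
$$
The left-hand side vanishes for the characteristic polynomial of $H_m$. So $\theta$ is a Ritz value.

It remains to consider $m=s+k$ with $k\in I_i$ and $1\le i<s$. Let $z_j$ be row $j$ of $Z$, and define
$$
D_k=I+\sum_{j\ge k}z_j^Tz_j,\qquad F_k=\sum_{j<k}Q_jz_j-r .
$$
From (4.4), $g_jR=\sigma z_j$ and $R^TG_kR=\sigma^2D_k$. Substitution in (2.4) gives
$$
\sigma\pi_k=Q_k+F_kD_k^{-1}z_k^T=(1-\delta_k^2)\big(Q_k+F_{k+1}D_{k+1}^{-1}z_k^T\big).\tag{4.6}
$$
The second equality uses $\delta_k^2=z_kD_k^{-1}z_k^T$ and $D_k^{-1}z_k^T=(1-\delta_k^2)D_{k+1}^{-1}z_k^T$. The matrix $D_k$ is diagonal unless row $k$ is the second row of a pair. Hence at least one of the two forms in (4.6) has a diagonal matrix.

Let $\mu=\theta/2$. We show that $\pi_k(\mu)<0<\pi_k(\theta)$. The pair in column $i$ contributes to $F_k$ the polynomial
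$$
P_i=\omega\big(Q_{iN-1}-x_{iN-1}(\theta)\,Q_{iN-2}\big),
$$
which vanishes at $\theta$. With $Q=Q_{iN-1}(\mu)>0$, inequality (3.1) gives
$$
P_i(\mu)=-\omega Q\Big(\frac{x_{iN-1}(\theta)}{x_{iN-1}(\mu)}-1\Big)\le-\frac{\omega Q\theta}{\alpha+\theta}\le-\frac{\omega Q}{2\alpha}\le-4\chi Q .\tag{4.7}
$$
By (4.2), $\lambda_i\le\chi U_{iN-1}(\theta)$. Since $1\le x_l(\mu)\le x_l(\theta)$ for all $l$,
$$
1\le\frac{Q_j(\mu)}Q\le\frac{U_j(\theta)}{U_{iN-1}(\theta)}\le\chi Z_{ji}\qquad(j\in I_i).\tag{4.8}
$$

Now consider any polynomial of the form
$$
\Psi=Q_k+\frac{Z_{ki}}\vartheta\Big(P_i+\sum_{j\in I}Z_{ji}Q_j-r_i\Big),\qquad1\le\vartheta\le2,\quad I\subseteq I_i .\tag{4.9}
$$
We have $\Psi(\theta)>0$, because $P_i$ and $r_i$ vanish at $\theta$ and the other terms are positive there. From (4.7), (4.8), $\sum_{j\in I_i}Z_{ji}^2=1$ and $r_i(\mu)=\mu^i$, we also get
$$
\Psi(\mu)\le Z_{ki}\Big(\chi Q-\frac{3\chi Q+\mu^i}2\Big)<-\frac{\mu^i}{2\chi}.\tag{4.10}
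$$
There are two cases. Terms with index $i+1$ are absent when $i=s-1$.

*Case 1: $k\le(i+1)N-2$.* Here $D_k$ is diagonal with $1\le(D_k)_{ii}\le2$, and entry $i+1$ of $F_k$ is $-r_{i+1}$. The first form in (4.6) reads
$$
\sigma\pi_k=\Psi+t\,r_{i+1},\qquad t=-\frac{Z_{k,i+1}}{(D_k)_{i+1,i+1}},
$$
with $\Psi$ as in (4.9). Either $Z_{k,i+1}=0$ or $Z_{k,i+1}\le-\omega$, and the denominator is at least $Z_{k,i+1}^2$. So $0\le t\le1/\omega$. The extra term vanishes at $\theta$, and at $\mu$ it is at most $\mu^{i+1}/\omega\le\mu^i/(2\chi)$. By (4.10), $\pi_k$ has the required signs.

*Case 2: $k=(i+1)N-1$.* Now $D_{k+1}$ is diagonal, with entries $1$ and $2$ in positions $i$ and $i+1$. The second form in (4.6) reads
$$
\sigma\pi_k=(1-\delta_k^2)\Big(\Psi+\frac\omega2(P_{i+1}-r_{i+1})\Big),
$$
again with $\Psi$ as in (4.9). The extra term vanishes at $\theta$, and it is negative at $\mu$ by (4.7) for column $i+1$. So $\pi_k$ has the required signs in this case too. ∎

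### 4.3 The lower bound

A misplaced Ritz value does not always spoil a Krylov approximation [12]. Here it does, because the block $S$ makes every coefficient of the interpolating polynomial visible in $y_m$.

**Theorem 4.2.** *Let $s\ge1$, $\alpha\ge1$, $\theta\ge2$, $N\ge2$ and $n>s(N+1)$, and put*
$$
\beta_*=400\sqrt{s+1}\,\alpha^3\theta^{s+2}\rho(\theta)^N .
$$
*For $A=A_\alpha$ there are real vectors $b_0,\dots,b_s$ with $b_s\ne0$ and $\|b\|\le\beta_*$ such that*
$$
\|y_m\|\ge\mathrm e^{\theta/2}\beta_*^{-s-1}\qquad\text{for every }1\le m<s(N+1).
$$

*Proof.* Take the input (4.4). By (4.3),
$$
\|Y\|\le\sigma\cdot6\theta\omega\cdot2\theta^{s-1}=192\,\alpha^2\theta^{s+2}\rho^N .
$$
The norm $\|w\|\le4\theta^{s+1}\chi$ obeys the same bound. So (2.1) gives $\|b\|\le\beta_*$.

Write $p_m$ as in (4.5). The first two blocks of $y_m$ show that $\|\xi\|\le\|y_m\|/\theta$ and
$$
\|\eta\|\le\|y_m\|/\sigma+\|Z\|\|\xi\|\le7\omega\|y_m\| .
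$$
Let $\theta_*$ be the Ritz value from Lemma 4.1. Then $\|r(\theta_*)\|\le2\theta^{s-1}$. By (4.2) and $\lambda_0\ge1$, also $\sum_{j<sN}Q_j(\theta_*)^2\le\alpha^2\rho^{2sN}$. Therefore
$$
\mathrm e^{\theta/2}\le\mathrm e^{\theta_*}=p_m(\theta_*)\le\big(2\theta^{s-2}+56\,\alpha^3\theta\rho^{(s+1)N}\big)\|y_m\|\le\beta_*^{s+1}\|y_m\| .\qquad∎
$$

## 5 Upper bounds

Let $T_j$ be the Hessenberg matrix of order $j$ for $(A,w)$, and let $h_1,h_2,\dots$ be the subdiagonal entries generated by that Arnoldi process. If $\|A\|\le\alpha$, then $\|T_j\|\le\alpha$ and $0<h_j\le\alpha$. By the Arnoldi recurrence and Cramer's rule,
$$
q_j(\zeta)=\frac{\det(\zeta I-T_j)}{\|w\|\,h_1\cdots h_j},\qquad\frac{q_{j-1}(\zeta)}{q_j(\zeta)}=h_j\,e_j^*(\zeta I-T_j)^{-1}e_j .\tag{5.1}
$$
We will locate steps at which $\zeta^sq_k$ dominates the other terms of (2.4) along a whole contour. Note that $\|\ell(\zeta)\|\le|\zeta|^s$ for $|\zeta|\ge2$.

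### 5.1 General matrices

Let $\kappa$ be the logarithmic capacity of $\mathcal F(W)$. The lower bound in the next lemma is the classical one by a Faber coefficient; see [3].

**Lemma 5.1.** *Let $\|A\|\le\alpha$ with $\alpha\ge1$. Then $1/2\le\kappa\le2\alpha$, and $h_1\cdots h_k\le2\kappa^k$ for $k<d$. Moreover, there is $c_\alpha>0$, depending only on $\alpha$, such that for all $m\ge1$,*
$$
c_\alpha\frac{\kappa^m}{m!}\le E_{m-1}(\mathcal F(W))\le\mathrm e^{2\alpha}\frac{(2\alpha)^m}{m!}.\tag{5.2}
$$

*Proof.* We have $\|W\|\le\alpha+1\le2\alpha$. This gives $\kappa\le2\alpha$ and, by Taylor expansion, the upper bound in (5.2). For $\lambda\in\mathcal F(A)$, the matrix $\left[\begin{smallmatrix}\lambda&1\\0&0\end{smallmatrix}\right]$ is a compression of $W$. Hence $\mathcal F(W)$ contains $\mathcal F(A)$ and a disk of radius $1/2$, so $\kappa\ge1/2$.

Beckermann [2] proved that $\|\Phi_k(A)\|\le2$ for the Faber polynomials $\Phi_k$ of a convex compact set containing $\mathcal F(A)$. For the set $\mathcal F(W)$, the polynomial $\kappa^k\Phi_k$ is monic. Since $h_1\cdots h_k$ is the minimum of $\|q(A)v_0\|$ over monic $q$ of degree $k$, it is at most $2\kappa^k$.

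Let $\psi(z)=\kappa z+O(1)$ map $|z|>1$ conformally onto the exterior of $\mathcal F(W)$. It extends continuously to $|z|=1$, and $|\psi(z)-\kappa z|\le4\alpha$ by the maximum principle. So $\mathrm e^{\psi(z)-\kappa z}=\sum_{l\ge0}d_lz^{-l}$ with $|d_l|\le\mathrm e^{4\alpha}$ and $|d_0|\ge\mathrm e^{-4\alpha}$. If $\deg p<m$, the coefficient of $z^m$ in $\mathrm e^{\psi(z)}-p(\psi(z))$ does not depend on $p$. For $m\ge4\alpha$, Cauchy's estimate therefore gives
$$
E_{m-1}(\mathcal F(W))\ge\Big|\sum_{l\ge0}\frac{d_l\kappa^{m+l}}{(m+l)!}\Big|\ge\frac{\kappa^m}{m!}\Big(\mathrm e^{-4\alpha}-\frac{4\alpha\mathrm e^{4\alpha}}m\Big).
$$
This proves the lower bound for $m$ beyond a threshold depending only on $\alpha$. The remaining $m$ follow from the monotonicity of $E_{m-1}$ and the bounds on $\kappa$. ∎

We can now prove (1.2) for $\gamma>s$, in a stronger form that counts all inaccurate iterates. The good steps are selected by a discrete version of F. Riesz's rising sun argument.

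**Theorem 5.2.** *Let $s\ge1$, $\alpha\ge1$ and $\gamma>s$. There is $C=C(s,\alpha,\gamma)$ with the following property. If $\|A\|\le\alpha$, $m\ge1$ and*
$$
C(1+\|b\|)^\gamma E_{m-1}(\mathcal F(W))\le\varepsilon\le1,
$$
*then $\nu_\varepsilon\le m-1$. In particular, $m_\varepsilon\le m$.*

*Proof.* By Lemma 5.1, the hypothesis implies
$$
\Lambda^\gamma\kappa^m/m!\le\eta\varepsilon,\tag{5.3}
$$
where $\eta=(1+\alpha)^{s\gamma}/(c_\alpha C)$. We will take $\eta\le1$ small in terms of $s,\alpha,\gamma$. Since $\kappa\ge1/2$ and $\Lambda\ge1$, this forces $m$ to be as large as we wish. It also gives $\Lambda^s\le(2m)^{ms/\gamma}$.

Put $M=m-s$ and $t=m/(4\alpha)$. As $s/\gamma<1$, we may assume
$$
M\ge1,\qquad t\ge2,\qquad(8\alpha)^s\le t^{\gamma-s},\qquad\Lambda^s<t^M .\tag{5.4}
$$
By (5.3) and $m!\le m^{m+1/2}\mathrm e^{1-m}$,
$$
\Delta:=\Lambda^\gamma(\kappa/m)^M\le2^s\eta\varepsilon\,m^{s+1/2}\mathrm e^{1-m}.\tag{5.5}
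$$
So we may also assume $\Delta\le1/6$.

*Selection of the steps.* Set $\Gamma_k=\Gamma_d$ for $k>d$. For each integer $i\ge M$, let $k(i)$ be the least $k$ with $\Gamma_kt^k\ge t^i$. Then $1\le k(i)\le i$, because $\Gamma_0<t^M$ and $\Gamma_i\ge1$. The sequence $\Gamma_kt^k$ grows by at most a factor $t$ per step, so $k(i)$ is strictly increasing in $i$. Hence at most $M$ nonnegative integers are not of the form $k(i)$. Since $M+(s-1)=m-1$, it suffices to prove $\|y-y_{s+k}\|\le\varepsilon\|b\|$ for each $k=k(i)$. We may assume $k<d$, as otherwise the iterate is exact.

For such $k$, we have $\Gamma_j/\Gamma_k\le t^{k-j}$ for $j<k$. We also claim that
$$
\Lambda^s(\kappa/m)^k/\Gamma_k\le\Delta .\tag{5.6}
$$
For $k\ge M$ this follows from $\kappa\le m$. If $l=M-k>0$, then $t^l\le\Gamma_k\le\Lambda^s$, and (5.4) gives
$$
(m/\kappa)^l/\Gamma_k\le(8\alpha)^l\le t^{l(\gamma-s)/s}\le\Lambda^{\gamma-s},
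$$
which is (5.6).

*Error at the selected steps.* Let $|\zeta|\ge m+\alpha$. By (5.1) and Lemma 5.1,
$$
\Big|\frac{q_{j-1}(\zeta)}{q_j(\zeta)}\Big|\le\frac\alpha m=\frac1{4t},\qquad\frac1{|q_k(\zeta)|}\le2\|w\|\Big(\frac\kappa m\Big)^k .
$$
Combining these bounds with (2.4), (2.7), (5.6) and $\|w\|\le\Lambda$ yields
$$
\Big|\frac{\pi_k(\zeta)}{\zeta^sq_k(\zeta)}-1\Big|\le\frac{\|a_k\|}{|q_k(\zeta)|}+\sum_{j<k}4^{j-k}\le2\Delta+\frac13\le\frac23 .
$$
So all zeros of $\pi_k$ lie inside the circle $|\zeta|=m+\alpha$. Since $1+\|B\|\|a_k\|\le2\Lambda^s/\Gamma_k$, on this circle we have
$$
\frac{1+\|B\|\|a_k\|}{|\pi_k(\zeta)|}\le\frac{12\|w\|\Delta}{m^s},\qquad\|(\zeta I-A)^{-1}\|\le\frac1m .
$$
The inequality $\cos\phi\le1-2\phi^2/\pi^2$ for $|\phi|\le\pi$ gives $\frac1{2\pi}\oint|\mathrm e^\zeta||\mathrm d\zeta|\le\sqrt{2m}\,\mathrm e^{m+\alpha}$. Now (2.5), (5.5) and (2.1) show that
$$
\|y-y_{s+k}\|\le12\sqrt2\;2^s\mathrm e^{\alpha+1}(1+\alpha)^s\,\eta\,\varepsilon\|b\| .
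$$
This is at most $\varepsilon\|b\|$ for small $\eta$. ∎

### 5.2 Hermitian negative semidefinite matrices

The constant in Theorem 5.2 grows rapidly with $\alpha$. For stiff Hermitian problems, the following bound has polynomial dependence on $\alpha$ in its prefactor, at the expense of a higher power of $\|b\|$.

**Theorem 5.3.** *Let $A$ be Hermitian with spectrum in $[-\alpha,0]$, where $\alpha\ge1$. Let $\theta\ge2$ and $0<\varepsilon\le1$, and let $\Lambda$ and $\rho$ be as in (2.2) and (4.1). If an integer $M\ge0$ satisfies*
$$
\rho(\theta)^M\ge6(M+1)^{3/2}\,\mathrm e^\theta\Lambda^{5s+2}/\varepsilon,\tag{5.7}
$$
*then $m_\varepsilon\le s+M$.*

*Proof.* We may assume $M<d$. Each $T_j$ is Hermitian negative semidefinite. Inserting its spectral decomposition in (5.1) shows that $q_j(\theta)>0$ and that, for $\operatorname{Re}\zeta\ge\theta$,
$$
|q_j(\zeta)|\ge q_j(\theta),\qquad\Big|\frac{q_{j-1}(\zeta)}{q_j(\zeta)}\Big|\le\frac{q_{j-1}(\theta)}{q_j(\theta)} .
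$$
In this half-plane, (2.4) and (2.7) therefore give
$$
\Big|\frac{\pi_k(\zeta)}{\zeta^sq_k(\zeta)}-1\Big|\le\frac{\delta_kS_k}{q_k(\theta)},\qquad S_k:=\|G_k^{-1/2}\|+\sum_{j<k}\|g_jG_k^{-1/2}\|\,q_j(\theta).\tag{5.8}
$$
Put $X=\mathrm e^\theta\Lambda/(\varepsilon\|b\|)\ge1$. We claim that some $k\le M$ satisfies
$$
q_k(\theta)\ge2\delta_kS_k+X .\tag{5.9}
$$

Suppose not. By (2.6) and $1+2\delta_k^2\le(1-\delta_k^2)^{-2}$,
$$
S_{k+1}\le\frac{S_k+\delta_kq_k(\theta)}{(1-\delta_k^2)^{1/2}}\le\Big(\frac{\Gamma_k}{\Gamma_{k+1}}\Big)^5(S_k+X).
$$
Since $S_0\le1$, induction gives $S_k\le(\Gamma_0/\Gamma_k)^5(1+kX)$. Hence $q_k(\theta)<3\Lambda^{5s}(M+1)X$ for all $k\le M$.

Let $q$ be the Chebyshev polynomial of the first kind of degree $M$, evaluated at $1+2\zeta/\alpha$. Its coefficient vector in the basis $q_0,\dots,q_M$ has norm $\|q(A)w\|\le\|w\|$. Consequently,
$$
\tfrac12\rho^M\le q(\theta)<3(M+1)^{3/2}\Lambda^{5s}\|w\|X\le3(M+1)^{3/2}\mathrm e^\theta\Lambda^{5s+2}/\varepsilon .
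$$
This contradicts (5.7), and the claim follows.

For $k$ as in (5.9), inequality (5.8) gives $|\pi_k(\zeta)|\ge|\zeta|^sX/2$ on $\operatorname{Re}\zeta\ge\theta$. Apply (2.5) on a segment of the line $\operatorname{Re}\zeta=\theta$, closed by a large semicircle to the left. The contribution of the semicircle tends to zero. On the line, $\|(\zeta I-A)^{-1}\|\le1/|\zeta|$. Thus
$$
\|y-y_{s+k}\|\le\frac{\Lambda\mathrm e^\theta}{\pi X}\int_{-\infty}^\infty\frac{\mathrm dx}{\theta^2+x^2}=\frac{\varepsilon\|b\|}\theta\le\varepsilon\|b\| .\qquad∎
$$

## 6 Worst-case iteration counts

We use Theorem 4.2 with $\theta=10s\log\beta$, where $\beta\ge2$. If $N\ge2$ is such that $\beta_*\le\beta$, it provides input with $\|b\|\le\beta$ and
$$
\|y-y_m\|\ge\beta^{4s-1}-2\beta\ge\beta^2>\|b\|\qquad\text{for all }1\le m<s(N+1).\tag{6.1}
$$
Together with Theorem 5.2, this gives the results announced in the introduction. All suprema below include the dimension $n$.

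**Theorem 6.1.** *Fix $s\ge1$, $\alpha\ge1$ and $0<\varepsilon\le1$.*

*(a) As $\beta\to\infty$, the suprema of $m_\varepsilon$ and of $\nu_\varepsilon$ over $\|A\|\le\alpha$ and $\|b\|\le\beta$ both equal $(s+o(1))\log\beta/\log\log\beta$. The same holds when $A$ is restricted to the Laplacians $A_\alpha$.*

*(b) For $\gamma>s$, implication (1.2) holds for all $\|A\|\le\alpha$, all $b$ and all $m$, with a constant $C(s,\alpha,\gamma)$. For $0\le\gamma<s$, it holds with no constant, even for $A=A_\alpha$.*

*Proof.* For $\theta=10s\log\beta$ we have $\log\rho(\theta)=(1+o(1))\log\log\beta$. The largest $N$ with $\beta_*\le\beta$ is therefore $(1+o(1))\log\beta/\log\log\beta$. By (6.1),
$$
\nu_\varepsilon+1\ge m_\varepsilon\ge s(N+1),
$$
which is the lower bound in (a).

If $m=(\gamma'+o(1))\log\beta/\log\log\beta$ with fixed $\gamma'>0$, then (5.2) and Stirling's formula give
$$
E_{m-1}(\mathcal F(W))\le\beta^{-\gamma'+o(1)},\tag{6.2}
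$$
uniformly over $\|A\|\le\alpha$. For any $\gamma'>s$, Theorem 5.2 with $s<\gamma<\gamma'$ now yields $\nu_\varepsilon<m$ for large $\beta$. This proves (a).

The first statement of (b) is contained in Theorem 5.2. For the second, take the input above and $m=sN$. By (6.2), the left-hand side of the premise in (1.2) is at most $\beta^{\gamma-s+o(1)}$, which tends to zero. Yet $m_\varepsilon>m$. ∎

In the Hermitian case, the norm of $A$ may also grow with $\beta$.

**Corollary 6.2.** *For each $s\ge1$ there is $\beta_0(s)$ such that the following holds. Let $\beta\ge\beta_0(s)$, $1\le\alpha\le\beta^{1/(12s)}$ and $\beta^{-s}\le\varepsilon\le1$. Put*
$$
L=s\log\beta,\qquad m_*=\frac L{2\operatorname{arsinh}\sqrt{L/\alpha}} .
$$
*Then the supremum of $m_\varepsilon$ over Hermitian $A$ with spectrum in $[-\alpha,0]$ and $\|b\|\le\beta$ lies between $m_*/7$ and $19m_*$. In particular, it has order $\sqrt{\alpha s\log\beta}$ if also $\alpha\ge L$.*

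*Proof.* Note that $m_*=L/\log\rho(L)$. By (4.1), $L/\log(2+4L)\le m_*\le L\sqrt\alpha$. The estimates below hold for $\beta$ large in terms of $s$ alone.

For the upper bound, take $\theta=L$ and $M=\lceil18m_*\rceil$. We have $\Lambda\le\beta^2$, so $\mathrm e^\theta\Lambda^{5s+2}/\varepsilon\le\mathrm e^{16L}$. Also $6(M+1)^{3/2}\le\mathrm e^{2L}$. Hence (5.7) holds, and $m_\varepsilon\le s+M\le19m_*$.

For the lower bound, take $\theta=10L$ and $N=\lfloor\log\beta/(2\log\rho(\theta))\rfloor\ge2$. Since $400\sqrt{s+1}\,\alpha^3\theta^{s+2}\le\beta^{1/2}$, we have $\beta_*\le\beta$. By (6.1) and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$,
$$
m_\varepsilon\ge s(N+1)\ge\frac L{2\log\rho(10L)}\ge\frac{m_*}{2\sqrt{10}}\ge\frac{m_*}7 .\qquad∎
$$

## 7 Conclusions

The set $\mathcal F(W)$ controls the quality of the Krylov space of the KIOPS matrix, but it does not by itself control the Arnoldi iterates. A single iterate can have an error exponential in the input norm; see Proposition 3.2. The failure can also persist from the first step on, for a number of steps proportional to $s$; see Theorem 4.2. For matrices of bounded norm, the worst-case length of this delay is (1.3), and the critical exponent in the corrected bound (1.2) is $s$; see Theorem 6.1.

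These effects are easy to avoid. If $b$ is divided by $\|b\|$ before the iteration, then $\mathcal F(K)$ lies in the enclosure that [9, Prop. 5.1] gives for $\mathcal F(W)$, and the standard estimate applies. Our results show that such a normalization matters even without rounding errors, and they quantify the cost of omitting it.

We have not decided whether (1.2) holds at the endpoint $\gamma=s$. The constants in Corollary 6.2 are not sharp, and incomplete orthogonalization is not covered by our analysis.
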